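\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\atm}{\mathit{Atm}}
\newcommand{\val}{\mathit{Val}}
\newcommand{\BI}{\Box_{\mathtt{I}}}
\newcommand{\DI}{\Diamond_{\mathtt{I}}}
\newcommand{\BF}{\Box_{\mathtt{F}}}
\newcommand{\DF}{\Diamond_{\mathtt{F}}}
\newcommand{\tv}[1]{\mathsf{t}(#1)}
\newcommand{\sat}{\mathrm{SAT}}
\newcommand{\tp}{\mathit{tp}}
\newcommand{\tr}{\mathit{tr}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\fold}{\twoheadrightarrow}
\renewcommand{\phi}{\varphi}

\begin{document}

\title{The Complexity of the Logic of ``Black Box'' Classifier Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{A Classification by Labels, Features and Modal Depth}
\institute{}
\maketitle

\begin{abstract}
Liu and Lorini introduced a product modal logic for reasoning about a partially known classifier. For a countably infinite supply of features, they placed its satisfiability problem in NEXPTIME and asked whether this bound can be lowered to NP. In that setting, we determine the complexity for every fixed number of output labels and all bounds on the modal depth and on the number of features that a formula mentions. Each of these problems is in P or is complete for NP, EXPTIME or NEXPTIME. With at least two labels, NEXPTIME-hardness holds at depth three when the number of features is unbounded, and with one feature when the depth is unbounded. At depth two, with unboundedly many features, the problem is NP-complete for two labels and EXPTIME-complete for three or more. Without features, at unbounded depth, it is in P for two labels and NEXPTIME-complete for three or more. It follows that satisfiability in $\mathrm{S5}\times\mathrm{S5}$ is polynomial with one variable and NEXPTIME-complete with two. Finally, at unbounded depth, the dynamic extension of the logic obeys the same classification as the static logic.
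\end{abstract}

\section{Introduction}

Logical approaches to explainable AI explain a decision by a minimal set of feature values that guarantees it \cite{Shih,Ignatiev}. They usually presuppose that the classifier is given. Liu and Lorini \cite{LL22} dropped this assumption. They model a black box by the set of classifiers that an agent cannot rule out, and describe it with two S5 modalities, one ranging over input instances and the other over classifiers. Besides axiomatizing the logic, they showed that satisfiability is polynomial over a fixed finite set of features and is in NEXPTIME over a countably infinite one. For a dynamic extension they proved decidability.

They gave no lower bound, and asked whether the NP bound for proper normal extensions of $\mathrm{S5}^2=\mathrm{S5}\times\mathrm{S5}$ \cite{BH} carries over to their logic. The closest results that we know do not settle the question. Marx \cite{Marx} proved NEXPTIME-hardness of satisfiability in $\mathrm{S5}^2$, where arbitrarily many atoms vary along both dimensions. In the logic of black boxes only the output label does. The logic of white box classifiers is NEXPTIME-complete when its \emph{ceteris paribus} operators are primitive, but NP-complete with the plain instance modality used here \cite{LL23}. Bounds on modal depth and on the number of variables were studied by Halpern \cite{Halpern} for the standard modal logics. For products, Rybakov and Shkatov \cite{RS21,RS22} showed that one variable is as hard as the full language when a factor is K or one of several other non-transitive logics, such as KTB. Their results do not cover $\mathrm{S5}^2$.

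In this paper we classify the satisfiability problem, over a countably infinite supply of features, by three parameters: the number $m$ of labels, the number $k$ of features that a formula may mention, and the modal depth $d$. The result is Table~\ref{tab:main}. In particular, the question of \cite{LL22} has a negative answer whenever $m\geq2$. The NP bound does hold for binary decisions at depth two, and this fragment expresses the four notions of explanation considered in \cite{LL22}.

\begin{table}[t]
\centering
\small
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
 & $k<\omega$ & $k=0$ & $1\leq k<\omega$ & $k=\omega$ & $k=\omega$ & $k=\omega$\\
 & $d<\omega$ & $d=\omega$ & $d=\omega$ & $d\leq1$ & $d=2$ & $3\leq d\leq\omega$\\
\hline
$m=1$ & P & P & P & NP & NP & NP\\
$m=2$ & P & P & NEXP & NP & NP & NEXP\\
$m\geq3$ & P & NEXP & NEXP & NP & EXP & NEXP\\
\hline
\end{tabular}
\smallskip
\caption{Complexity of satisfiability. The symbol $\omega$ means that no bound is imposed, and EXP and NEXP stand for EXPTIME and NEXPTIME. An entry P asserts membership. Every other entry asserts completeness.}
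\label{tab:main}
\end{table}

The main work lies in the two places where two labels behave differently from three. We view a model as a table whose rows are instances and whose columns are classifiers. With two labels and no features, a finite table reduces to a single cell and two alternating words, so that $O(d^2)$ tables suffice to test all formulas of depth $d$. This makes the one-variable fragment of $\mathrm{S5}^2$ polynomial, although it has infinitely many non-equivalent formulas \cite[Theorem 2.1.11]{HMT}. At depth two, the incompatible pairs of rows and columns form a union of polynomially many rectangles, which gives a deterministic exponential algorithm. With two labels, moreover, the search for witnesses stops after polynomially many steps. The lower bounds adapt classical techniques, which we credit where they are used.

Section~\ref{sec:lang} recalls the language and its semantics. Section~\ref{sec:compl} proves the classification. Section~\ref{sec:app} applies it to explanations, and Section~\ref{sec:dyn} treats the dynamic extension.

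\section{Language and Semantics}\label{sec:lang}

The language and models are those of \cite{LL22}. Throughout, $\atm_0=\{p_1,p_2,\ldots\}$ is a countably infinite set of \emph{features}, and $\val=\{0,\ldots,m-1\}$ is a set of \emph{labels}, where $m\geq1$ is fixed. The language $\mathcal{L}$ is given by
\[
\phi ::= p \mid \tv{x} \mid \neg\phi \mid \phi\wedge\phi \mid \BI\phi \mid \BF\phi
\qquad(p\in\atm_0,\ x\in\val).
\]
The other connectives and the duals $\DI,\DF$ are abbreviations, and $\top$ stands for $\neg(\tv0\wedge\neg\tv0)$.

\begin{definition}
A multi-classifier model (MCM) is a pair $\Gamma=(S,\Phi)$ with $S\subseteq2^{\atm_0}$ and $\Phi\subseteq\val^S$. For $s\in S$ and $f\in\Phi$, truth is defined by the usual Boolean clauses and
\begin{align*}
(\Gamma,s,f)\models p &\iff p\in s,\\
(\Gamma,s,f)\models \tv{x} &\iff f(s)=x,\\
(\Gamma,s,f)\models \BI\phi &\iff (\Gamma,s',f)\models\phi\text{ for all }s'\in S,\\
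(\Gamma,s,f)\models \BF\phi &\iff (\Gamma,s,f')\models\phi\text{ for all }f'\in\Phi.
\end{align*}
A formula is satisfiable if it is true at some such triple.
\end{definition}

The \emph{depth} of a formula is the largest number of nested modalities in it.

\begin{definition}
For $k,d\in\mathbb{N}\cup\{\omega\}$, $\sat(m,k,d)$ is the satisfiability problem, with $m$ labels, for formulas of depth at most $d$ in which only features $p_i$ with $i\leq k$ occur.
\end{definition}

The bound $k$ restricts formulas and leaves the models unchanged. Instances may still differ on features that the formula does not mention. Thus $\sat(m,k,\omega)$ differs from the polynomial problem of \cite[Theorem 6]{LL22}, where $\atm_0$ itself is finite and there are only finitely many models.

We write $|\phi|$ for the number of distinct subformulas of $\phi$. Our upper bounds for $\mathcal{L}$ hold even if the input is a directed acyclic graph in which equal subformulas are shared. Our lower bounds hold for formulas written as strings, under polynomial-time many-one reductions.

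\section{Small Models and Complexity}\label{sec:compl}

We begin with a more flexible semantics. We then treat formulas with boundedly many features and formulas with arbitrarily many, and assemble the classification at the end.

\subsection{Alternative Table Semantics}

It is convenient to allow repeated instances, repeated classifiers and several labels in one cell. The resulting structures are a matrix form of the quasi-MDMs of \cite{LL22}.

\begin{definition}
A table is a tuple $T=(R,C,\pi,L)$, where $R$ and $C$ are nonempty sets of rows and columns, $\pi:R\to2^{\atm_0}$, and each entry $L(r,c)$ is a nonempty subset of $\val$. A point is a triple $(r,c,x)$ with $x\in L(r,c)$. At this point,
\begin{itemize}
\item[-] $p$ holds iff $p\in\pi(r)$, and $\tv{y}$ holds iff $y=x$;
\item[-] $\BI\psi$ holds iff $\psi$ holds at all points of column $c$;
\item[-] $\BF\psi$ holds iff $\psi$ holds at all points of row $r$.
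\end{itemize}
The table satisfies $\phi$ if $\phi$ holds at one of its points. It is simple if all its entries are singletons.
\end{definition}

The truth of $\BI\psi$ depends only on the column, and that of $\BF\psi$ only on the row. By evaluating subformulas in turn, we can check whether a finite table satisfies $\phi$ in time polynomial in the sizes of both.

A \emph{folding} of $T$ onto $T'=(R',C',\pi',L')$ is a pair of surjections $g:R\to R'$ and $h:C\to C'$ such that $\pi'(g(r))=\pi(r)$, and the map $(r,c,x)\mapsto(g(r),h(c),x)$ sends the points of each row $r$ \emph{onto} those of row $g(r)$, and the points of each column $c$ onto those of column $h(c)$. We write $T\fold T'$ if there is one. Foldings compose. A folding is a surjective bounded morphism on points, so $T$ and $T'$ satisfy the same formulas.

Call two rows \emph{$\phi$-equivalent} if they agree on the features of $\phi$ and on its subformulas $\BF\psi$. Call two columns $\phi$-equivalent if they agree on its subformulas $\BI\psi$. The table $T/\phi$ has the equivalence classes as rows and columns. The valuation of $[r]$ is $\pi(r)$ restricted to the features of $\phi$, and the entry at $([r],[c])$ is the union of the entries in $[r]\times[c]$. This is the usual filtration.

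\begin{lemma}\label{lem:filt}
If $T$ satisfies $\phi$, then so does $T/\phi$. This table has at most $2^{|\phi|}$ rows and at most $2^{|\phi|}$ columns.
\end{lemma}
\begin{proof}
The bound is clear. We show by induction that $(r,c,x)$ and $([r],[c],x)$ agree on all subformulas of $\phi$. Atoms and Boolean connectives are immediate. A counterexample to $\BI\psi$ in column $c$ maps to one in column $[c]$. Conversely, suppose that $\BI\psi$ holds in $c$. Every point of column $[c]$ is the image of a point $(r',c',x')$ with $c'\in[c]$. Then $\BI\psi$ holds in $c'$, so $\psi$ holds at $(r',c',x')$ and at its image. The case of $\BF$ is symmetric.\qed
\end{proof}

The next proof uses the Latin square construction familiar from the theory of $\mathrm{S5}^2$ (see \cite{Segerberg,GKWZ}).

\begin{proposition}\label{prop:equiv}
For $\phi\in\mathcal{L}$ the following are equivalent: (i) $\phi$ is satisfiable; (ii) some table satisfies $\phi$; (iii) some finite simple table satisfies $\phi$. Moreover, a finite table with $a$ rows and $b$ columns that satisfies $\phi$ yields an MCM for $\phi$ with at most $ma$ instances and $mb$ classifiers.
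\end{proposition}
\begin{proof}
An MCM for $\phi$ is a table with $\pi(s)=s$ and $L(s,f)=\{f(s)\}$, so (i) implies (ii).

Assume (ii). By Lemma~\ref{lem:filt} we may take the table finite. For each cell choose a surjection $\eta_{r,c}:\mathbb{Z}_m\to L(r,c)$. Form a simple table with rows $R\times\mathbb{Z}_m$ and columns $C\times\mathbb{Z}_m$. Row $(r,i)$ has valuation $\pi(r)$, and its entry in column $(c,j)$ is $\{\eta_{r,c}(i+j)\}$. When one of $i,j$ is fixed, $i+j$ still ranges over $\mathbb{Z}_m$. Hence the projections form a folding, which gives (iii).

Assume (iii). Discard the features that do not occur in $\phi$, and give each row a fresh feature of its own. This does not affect $\phi$ and makes $\pi$ injective. Merging identical columns is a folding, and the result is an MCM. The last two constructions give the size bound.\qed
\end{proof}

We record the cases that follow from standard arguments \cite{Ladner,Halpern}. Item (a) is the upper bound of \cite{LL22}, which we need for formulas with sharing.

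\begin{proposition}\label{prop:easy}
\begin{itemize}
\item[(a)] $\sat(m,\omega,\omega)$ is in NEXPTIME.
\item[(b)] $\sat(m,\omega,d)$ is NP-hard, and it is in NP if $d\leq1$ or $m=1$.
\item[(c)] For finite $k$, $\sat(m,k,d)$ is in P if $d$ is finite or $m=1$.
\end{itemize}
\end{proposition}
\begin{proof}
(a) Guess a table of the size given by Lemma~\ref{lem:filt} and check it.

(b) Propositional satisfiability is a special case. Let $\phi$ hold at $(r,c,x)$. If $d\leq1$, keep $r$ and $c$, one counterexample row for each subformula $\BI\psi$ false in $c$, and one counterexample column for each subformula $\BF\psi$ false in $r$. This subtable has polynomial size and satisfies $\phi$. If $m=1$, first fold the table onto a single column. Keep $r$ and one counterexample row for each false subformula $\BI\psi$. By induction, all subformulas retain their values at the remaining points.

(c) For finite $k$ and $d$ there are finitely many formulas up to equivalence, by induction on $d$. Fix one finite table for each satisfiable class and check the input in these tables. If $m=1$, restrict the valuations to $p_1,\ldots,p_k$. Every table then folds onto a table with one column and pairwise distinct valuations, and there are finitely many of these up to isomorphism.\qed
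\end{proof}

\subsection{Finite-Variable Fragments}

We first consider two labels and no features. Up to Theorem~\ref{thm:poly}, we assume that $m=2$, that formulas contain no features, and that all valuations $\pi(r)$ are empty. A \emph{line} is a row or a column.

\begin{lemma}\label{lem:linear}
Every satisfiable formula $\phi$ of depth $d$ is satisfied by a table with at most $2d+1$ rows and at most $2d+1$ columns.
\end{lemma}
\begin{proof}
Take a simple table $T$ that satisfies $\phi$. Put $R_0=R$, $C_0=C$ and
\begin{align*}
R_{i+1}&=\{r\in R_i:\text{both labels occur in the cells }\{r\}\times C_i\},\\
C_{i+1}&=\{c\in C_i:\text{both labels occur in the cells }R_i\times\{c\}\}.
\end{align*}
If $c\notin C_i$, then $c\in C_j\setminus C_{j+1}$ for some $j<i$, so $c$ is constant on $R_j\supseteq R_i$. Thus
\begin{equation}\label{eq:agree}
\text{all rows of $R_i$ have the same entries outside $C_i$.}
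\end{equation}

We claim that the rows of $R_i$ agree on all formulas $\BF\psi$ of depth at most $i$, and the columns of $C_i$ agree on all formulas $\BI\psi$ of depth at most $i$. For $i=0$ there are no such formulas. For the inductive step, let $r,r'\in R_{i+1}$, let $\psi$ have depth at most $i$, and suppose that $\psi$ fails at $(r,c,x)$. If $c\notin C_i$, put $c'=c$. Then $(r',c',x)$ is a point by~\eqref{eq:agree}. If $c\in C_i$, the definition of $R_{i+1}$ gives $c'\in C_i$ such that $(r',c',x)$ is a point. In both cases the two points agree on atoms and, by the induction hypothesis, on all boxed formulas of depth at most $i$. So $\psi$ fails at $(r',c',x)$. The argument for columns is symmetric, and the claim follows.

Hence the rows of $R_d$ are all $\phi$-equivalent. For $i<d$, each row of $R_i\setminus R_{i+1}$ is constant on $C_i$. By~\eqref{eq:agree}, these rows are copies of at most two rows. Identical rows are $\phi$-equivalent, since exchanging them is an automorphism. So there are at most $2d+1$ classes of rows, and likewise of columns. Apply Lemma~\ref{lem:filt}.\qed
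\end{proof}

This gives membership in NP. To reach P, we show that very few of these small tables need to be examined. We build tables by adding constant lines, much as threshold graphs are built by adding isolated and dominating vertices \cite{CH}.

For $x\in\{0,1\}$, let $T\cdot\mathsf{r}_x$ be $T$ with a new row whose entries are all $\{x\}$, and let $T\cdot\mathsf{c}_x$ be $T$ with such a new column. Words over these four letters act from left to right. A word is \emph{alternating} if no two consecutive letters are equal. For nonempty $X\subseteq\{0,1\}$, let $T_X$ be the table with a single cell, whose entry is $X$.

\begin{lemma}\label{lem:normal}
Every table with finitely many lines, say $N$, folds onto some $T_X\cdot uv$, where $u$ is an alternating word over $\{\mathsf{r}_0,\mathsf{c}_1\}$, $v$ is an alternating word over $\{\mathsf{r}_1,\mathsf{c}_0\}$, and $uv$ has length at most $N-2$.
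\end{lemma}
\begin{proof}
We use three facts about letters $o,o'$.
\begin{enumerate}
\item If $T\fold T'$, then $T\cdot o\fold T'\cdot o$. Extend the folding by sending the new line to the new line.
\item $T\cdot oo\fold T\cdot o$. Merge the two new lines.
\item If $o\in\{\mathsf{r}_0,\mathsf{c}_1\}$ and $o'\in\{\mathsf{r}_1,\mathsf{c}_0\}$, then $T\cdot oo'$ and $T\cdot o'o$ are isomorphic. Indeed, the order can matter only in a cell where the two new lines cross. For $(\mathsf{r}_0,\mathsf{r}_1)$ and $(\mathsf{c}_1,\mathsf{c}_0)$ they do not cross. For $(\mathsf{r}_0,\mathsf{c}_0)$ and $(\mathsf{c}_1,\mathsf{r}_1)$ they carry the same label.
\end{enumerate}

Given $T$, repeatedly delete a line in which only one label occurs, provided that it is not the only row or the only column. When this is no longer possible, we have a table $T^*$ such that $T$ is isomorphic to $T^*\cdot z$ for a word $z$ of length at most $N-2$.

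If both labels occur in every line of $T^*$, then $T^*\fold T_{\{0,1\}}$. Otherwise some line, say a row, has all entries equal to $\{x\}$. It cannot be deleted, so it is the only row. Then only $x$ occurs in each column, so there is only one column, and $T^*$ is $T_{\{x\}}$. In either case, Fact~1 gives $T\fold T_X\cdot z$ for some $X$.

By Facts~1 and~3 we can move the letters $\mathsf{r}_0,\mathsf{c}_1$ of $z$ to the left of the letters $\mathsf{r}_1,\mathsf{c}_0$, keeping the order within each group. By Facts~1 and~2 we can then remove consecutive repetitions.\qed
\end{proof}

\begin{theorem}\label{thm:poly}
$\sat(2,0,\omega)$ is in P.
\end{theorem}
\begin{proof}
Let $\phi$ have depth $d\leq|\phi|$. By Lemmas~\ref{lem:linear} and~\ref{lem:normal} and Proposition~\ref{prop:equiv}, $\phi$ is satisfiable iff it is satisfied by one of the tables $T_X\cdot uv$ of Lemma~\ref{lem:normal} with $uv$ of length at most $4d$. Over two letters there are exactly two alternating words of each positive length. So there are at most $3(8d+1)^2$ such tables, each with at most $4d+2$ lines. We construct and check them all.\qed
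\end{proof}

One feature, or a third label, is enough to simulate any number of features. The next lemma follows the pattern of \cite{Halpern,RS21}: atoms are replaced by formulas that describe an attached structure, and the modalities are relativized to the original model. Our attached structure is a staircase, as in the classical proof that $\mathrm{S5}^2$ has infinitely many non-equivalent formulas in one variable \cite[Theorem 2.1.11]{HMT}. Call a table \emph{Boolean} if each entry is $\{0\}$ or $\{1\}$.

\begin{lemma}\label{lem:elim}
Suppose that (A) $m\geq2$ and $k=1$, or (B) $m\geq3$ and $k=0$. From $\phi\in\mathcal{L}$ one can compute in polynomial time a formula $\phi^\flat$, containing only features $p_i$ with $i\leq k$, such that:
\begin{itemize}
\item[(i)] if $\phi^\flat$ is satisfiable, then so is $\phi$;
\item[(ii)] if a Boolean table satisfies $\phi$, then $\phi^\flat$ is satisfiable.
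\end{itemize}
\end{lemma}
\begin{proof}
After renaming, the features of $\phi$ are among $p_1,\ldots,p_K$, where $1\leq K\leq|\phi|$. In case (A) put $G=p_1$ and $y=1$. In case (B) put $G=\BF\neg\tv2$ and $y=2$. Define
\begin{gather*}
B_0=\top,\qquad B_{i+1}=\DI\big(\neg G\wedge\tv{y}\wedge\DF(\neg\tv{y}\wedge B_i)\big),\\
E_i=B_i\wedge\neg B_{i+1}.
\end{gather*}
In every table, $G$ depends only on the row and $E_i$ only on the column. Let $\tr$ fix the atoms $\tv{x}$, commute with the Boolean connectives, and satisfy
\begin{gather*}
\tr(p_i)=\DF(E_i\wedge\tv1),\\
\tr(\BI\psi)=\BI(G\to\tr(\psi)),\qquad \tr(\BF\psi)=\BF(E_0\to\tr(\psi)).
\end{gather*}
Put $\phi^\flat=G\wedge E_0\wedge\tr(\phi)$. Since $E_i$ has length $O(i+1)$, this takes polynomial time.

(i) Let $T'$ be a table in which $G\wedge E_0$ holds somewhere. Its \emph{reduct} is the subtable on the rows satisfying $G$ and the columns satisfying $E_0$, where $p_i$ ($i\leq K$) is made true in a row iff $\tr(p_i)$ holds in that row of $T'$. By induction on the subformulas $\psi$ of $\phi$, a point of the reduct satisfies $\psi$ iff it satisfies $\tr(\psi)$ in $T'$. Indeed, the atomic case holds by definition, and the guards restrict the boxes to exactly the points of the reduct. This proves (i).

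(ii) Let $T$ be a Boolean table that satisfies $\phi$. Form $T'$ by adding rows $r_1,\ldots,r_K$ and columns $c_1,\ldots,c_K$. Give the old columns level $0$, and give $c_i$ level $i$. For an old row $r$, the entry at $(r,c_i)$ is $\{1\}$ if $p_i\in\pi(r)$, and $\{0\}$ otherwise. For any column $c$, the entry at $(r_j,c)$ is $\{y\}$ if $j\leq\mathrm{level}(c)$, and $\{0\}$ otherwise. In $T'$, the old rows have valuation $\{p_1\}$ and the new rows have the empty valuation.

In both cases $G$ holds exactly in the old rows. In case (B) this is because label $2$ occurs in every new row, at $c_K$, and in no old row. We show by induction that $B_i$ holds exactly in the columns of level at least $i$. This is clear for $i=0$. By the induction hypothesis, $B_{i+1}$ holds in $c$ iff there are $j\in\{1,\ldots,K\}$ and a column $c'$ with
\[
i\leq\mathrm{level}(c')<j\leq\mathrm{level}(c).
\]
All levels $0,\ldots,K$ occur, so this is equivalent to $\mathrm{level}(c)\geq i+1$.

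Thus $E_i$ defines level $i$, and $\tr(p_i)$ holds in an old row $r$ iff $p_i\in\pi(r)$. The reduct of $T'$ is therefore $T$, up to features not in $\phi$. So $T'$ satisfies $\phi^\flat$.\qed
\end{proof}

\subsection{Infinite-Variable Fragments}

We now allow any number of features and bound the depth. For the upper bounds, fix a formula $\phi$ of depth at most two. It is a Boolean combination of atoms and of formulas $\BI\psi$ and $\BF\psi$ with $\psi$ of depth at most one. We call these boxed formulas its \emph{outer boxes}.

Choose distinct features $e,q_0,\ldots,q_{m-1}$ not in $\phi$, and let $A$ consist of these and the features of $\phi$. For $\beta$ of depth zero, let $\beta^x$ be the condition on features obtained by setting $\tv{x}$ to true and all other atoms $\tv{y}$ to false. The \emph{tests} are $e,q_0,\ldots,q_{m-1}$ and the conditions $\neg\beta^x$, where $x\in\val$ and $\BI\beta$ is a subformula of $\phi$ of depth one. Let $n\leq m|\phi|+m+1$ be the number of tests.

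\begin{definition}
A row type is a pair $\rho=(s,O)$ with $s\subseteq A$ and $\emptyset\neq O\subseteq\val$. A column type is a set $\gamma$ of pairs $(\alpha,x)$, where $\alpha$ is a test and $x\in\val$. The types of the rows and columns of a table are
\begin{align*}
\tp(r)&=\Big(\pi(r)\cap A,\ \bigcup\nolimits_{c\in C}L(r,c)\Big),\\
\tp(c)&=\{(\alpha,x):\text{some point $(r,c,x)$ has }\pi(r)\models\alpha\}.
\end{align*}
The set of labels allowed by $\rho=(s,O)$ and $\gamma$ is
\[
\Lambda(\rho,\gamma)=\{x\in O:(\alpha,x)\in\gamma\text{ for every test $\alpha$ with }s\models\alpha\}.
\]
\end{definition}

\begin{lemma}\label{lem:local}
The truth value at $(r,c,x)$ of a subformula of $\phi$ of depth at most one is computable in polynomial time from $(\tp(r),\tp(c),x)$, independently of the table.
\end{lemma}
\begin{proof}
Let $\tp(r)=(s,O)$. Atoms are decided by $s$ and $x$. The subformula $\BF\beta$ holds iff $s\models\beta^y$ for all $y\in O$. The subformula $\BI\beta$ holds iff $(\neg\beta^y,y)\notin\tp(c)$ for all $y\in\val$.\qed
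\end{proof}

We use the rules in this proof to evaluate such subformulas at any triple $(\rho,\gamma,x)$.

\begin{definition}
A pair $(\RR,\CC)$ of nonempty sets of row types and column types is coherent if:
\begin{description}
\item[(H1)] $\Lambda(\rho,\gamma)\neq\emptyset$ for all $\rho\in\RR$ and $\gamma\in\CC$;
\item[(H2)] for all $\rho=(s,O)\in\RR$ and $x\in O$, some $\gamma\in\CC$ has $x\in\Lambda(\rho,\gamma)$;
\item[(H3)] for all $\gamma\in\CC$ and $(\alpha,x)\in\gamma$, some $\rho=(s,O)\in\RR$ has $s\models\alpha$ and $x\in\Lambda(\rho,\gamma)$.
\end{description}
In that case $T(\RR,\CC)$ is the table $(\RR,\CC,\pi,\Lambda)$ with $\pi(s,O)=s$.
\end{definition}

In $T(\RR,\CC)$, every row and every column is its own type. The definition of $\Lambda$ gives one inclusion, and (H2) and (H3) give the other. So, by Lemma~\ref{lem:local}, a subformula of depth at most one has the same value at $(\rho,\gamma,x)$ in all the tables $T(\RR,\CC)$ that contain this point.

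\begin{lemma}\label{lem:coherent}
The formula $\phi$ is satisfiable iff it is satisfied by $T(\RR,\CC)$ for some coherent pair $(\RR,\CC)$.
\end{lemma}
\begin{proof}
Right to left is Proposition~\ref{prop:equiv}. Conversely, let $\phi$ hold at a point $(r_0,c_0,x_0)$ of a simple table. Reset the fresh features so that $e$ holds exactly in row $r_0$, and $q_x$ holds exactly in the rows $r$ with $L(r,c_0)=\{x\}$. Let $\RR$ and $\CC$ be the sets of types that now occur. The definitions give
\[
L(r,c)\subseteq\Lambda(\tp(r),\tp(c))
\]
for all $r,c$, and (H1)--(H3) follow.

This inclusion is an equality when $r=r_0$ or $c=c_0$. If $y\in\Lambda(\tp(r_0),\tp(c))$, then $(e,y)\in\tp(c)$, so $y\in L(r_0,c)$. If $y\in\Lambda(\tp(r),\tp(c_0))$ and $L(r,c_0)=\{x\}$, then $(q_x,y)\in\tp(c_0)$. So some row satisfying $q_x$ has label $y$ in column $c_0$, whence $y=x$.

Consequently the map $(r,c,x)\mapsto(\tp(r),\tp(c),x)$ sends the points of row $r_0$ onto those of row $\tp(r_0)$, and the points of column $c_0$ onto those of column $\tp(c_0)$. By Lemma~\ref{lem:local}, it preserves the values of subformulas of depth at most one. It therefore preserves the values of the outer boxes at $(r_0,c_0,x_0)$, and hence that of $\phi$.\qed
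\end{proof}

Conditions (H2) and (H3) can be enforced by type elimination in the style of Pratt \cite{Pratt}. Condition (H1) is different, because an incompatible pair does not tell us which member to delete. For fixed $m$, however, polynomially many binary choices resolve all these conflicts.

\begin{theorem}\label{thm:exp}
For every fixed $m$, $\sat(m,\omega,2)$ is in EXPTIME.
\end{theorem}
\begin{proof}
A \emph{conflict} $b$ consists of a nonempty set $O\subseteq\val$ and a test $\alpha_x$ for each $x\in O$. There are at most $(n+1)^m$ conflicts. Put
\begin{align*}
\RR_b&=\{(s,O):s\subseteq A\text{ and }s\models\alpha_x\text{ for all }x\in O\},\\
\CC_b&=\{\gamma:(\alpha_x,x)\notin\gamma\text{ for all }x\in O\}.
\end{align*}
By the definition of $\Lambda$, we have $\Lambda(\rho,\gamma)=\emptyset$ iff $(\rho,\gamma)\in\RR_b\times\CC_b$ for some $b$. Thus $(\RR,\CC)$ satisfies (H1) iff, for every $b$, either $\RR\cap\RR_b=\emptyset$ or $\CC\cap\CC_b=\emptyset$.

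The algorithm runs through all choices of a triple $(\rho_0,\gamma_0,x_0)$ with $x_0\in\Lambda(\rho_0,\gamma_0)$, a set $\Theta$ of outer boxes, and one of the two sets $\RR_b,\CC_b$ for each conflict $b$. For each choice it starts from all types and proceeds as follows.
\begin{enumerate}
\item Delete the members of the chosen sets $\RR_b$ and $\CC_b$.
\item Delete $\rho$ if $\psi$ is false at $(\rho,\gamma_0,x)$ for some $\BI\psi\in\Theta$ and $x\in\Lambda(\rho,\gamma_0)$. Delete $\gamma$ if $\psi$ is false at $(\rho_0,\gamma,x)$ for some $\BF\psi\in\Theta$ and $x\in\Lambda(\rho_0,\gamma)$.
\item As long as some type violates (H2) or (H3) relative to the remaining types, delete it.
\item If $\rho_0$ and $\gamma_0$ remain, the remaining types form a coherent pair $(\RR^*,\CC^*)$. Accept if $\phi$ holds at $(\rho_0,\gamma_0,x_0)$ in $T(\RR^*,\CC^*)$.
\end{enumerate}
The numbers of types and of choices are exponential in a polynomial in $|\phi|$, and so is the running time. If the algorithm accepts, then $\phi$ is satisfiable.

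Conversely, let $\phi$ hold at $(\rho_0,\gamma_0,x_0)$ in $T(\RR,\CC)$, as in Lemma~\ref{lem:coherent}. Choose this triple, the set $\Theta$ of outer boxes true there, and, for each conflict, a side that contains no member of $\RR$ or $\CC$. Steps~1 and~2 delete no member of $\RR$ or $\CC$. Neither does Step~3, since their witnesses lie in $\RR$ and $\CC$. At $(\rho_0,\gamma_0,x_0)$ in $T(\RR^*,\CC^*)$, the boxes in $\Theta$ hold by Step~2. The other outer boxes fail, because their counterexamples remain. So the algorithm accepts.\qed
\end{proof}

A column may need a row as a witness, that row may need a further column, and so on. With two labels this process is short. The counting step in the next proof is a fooling set argument, as used in communication complexity \cite{KN}.

\begin{theorem}\label{thm:np}
Let $m=2$. Every satisfiable formula $\phi$ of depth at most two has an MCM with $O(|\phi|^3)$ instances and $O(|\phi|^2)$ classifiers, and $\sat(2,\omega,2)$ is in NP.
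\end{theorem}
\begin{proof}
Let $\phi$ hold at $(\rho_0,\gamma_0,x_0)$ in $T(\RR,\CC)$. We select a small coherent pair with $\RR'\subseteq\RR$ and $\CC'\subseteq\CC$. Condition (H1) is inherited by subsets.

Start with $\rho_0$ and $\gamma_0$, one counterexample row for each false outer box $\BI\psi$, and one counterexample column for each false outer box $\BF\psi$. Add at most two columns of $\CC$ per selected row, so that (H2) holds. At this stage $|\RR'|\leq|\phi|$ and $|\CC'|\leq3|\phi|$.

As long as (H3) fails for some $\gamma\in\CC'$ and $(\alpha,x)\in\gamma$, perform the following \emph{step for} $(\gamma,\alpha,x)$. Add a row $\rho=(s,O)\in\RR$ with $s\models\alpha$ and $x\in\Lambda(\rho,\gamma)$. Now (H2) can fail only for $\rho$ and the other label $\bar x=1-x$. If it does, restore it by adding one column of $\CC$, and call the step \emph{costly}.

We claim that each pair $(\alpha,x)$ has at most $n$ costly steps. List these steps in order. Suppose that the $j$th is a step for $(\gamma_j,\alpha,x)$ and adds the row $\rho_j=(s_j,O_j)$. Since it is costly, $\bar x\in O_j$ and $\bar x\notin\Lambda(\rho_j,\gamma_j)$. So there is a test $\alpha_j$ with
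\[
s_j\models\alpha_j\qquad\text{and}\qquad(\alpha_j,\bar x)\notin\gamma_j.
\]
Suppose that $\alpha_i=\alpha_j$ for some $i<j$. Then $s_i\models\alpha_j$, so $\bar x\notin\Lambda(\rho_i,\gamma_j)$. There are only two labels, so (H1) gives $x\in\Lambda(\rho_i,\gamma_j)$. Also $s_i\models\alpha$. Hence $\rho_i$ already witnessed (H3) for $\gamma_j$ and $(\alpha,x)$, and the $j$th step would not have been performed. The tests $\alpha_j$ are therefore distinct, which proves the claim.

There are $2n$ pairs $(\alpha,x)$, so $|\CC'|$ never exceeds $3|\phi|+2n^2$. Each triple $(\gamma,\alpha,x)$ causes at most one step. The process thus ends after at most $2n(3|\phi|+2n^2)$ steps, with a coherent pair.

In $T(\RR',\CC')$, subformulas of depth at most one keep their values. At $(\rho_0,\gamma_0,x_0)$, the true outer boxes therefore remain true, and the false ones keep their counterexamples. So this table satisfies $\phi$. Since $n\leq2|\phi|+3$, it has $O(|\phi|^3)$ rows and $O(|\phi|^2)$ columns, and it can be guessed and checked in polynomial time. Proposition~\ref{prop:equiv} gives the MCM.\qed
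\end{proof}

With three labels, a row can represent a directed edge between two columns. One label marks the source, another marks the target, and the third imposes no condition.

\begin{theorem}\label{thm:exphard}
For $m\geq3$, $\sat(m,\omega,2)$ is EXPTIME-hard.
\end{theorem}
\begin{proof}
The following problem, the complement of global consequence in K, is EXPTIME-complete \cite{Hemaspaandra,GKWZ}. Given formulas $\theta,\chi$ built from letters by $\neg,\wedge,\Diamond$, decide whether some Kripke model makes $\theta$ true at every world and $\chi$ true at some world.

Regard the letters as features. Let $\Sigma$ be the set of all $\sigma$ such that $\Diamond\sigma$ is a subformula of $\theta$ or $\chi$. Take fresh features $w$ and $v_\sigma$ for $\sigma\in\Sigma$. Translate subformulas by
\[
p^*=\DI(p\wedge\tv1),\qquad(\Diamond\sigma)^*=\DI(w\wedge v_\sigma\wedge\tv1),
\]
letting $*$ commute with $\neg$ and $\wedge$. Each $\sigma^*$ has depth one and depends only on the column. Let $\phi$ be the conjunction of $\chi^*$, $\BF\theta^*$ and
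\begin{gather}
\BI(w\to\DF\tv2),\label{eq:target}\\
\bigwedge_{\sigma\in\Sigma}\BF\Big(\big(\DI(v_\sigma\wedge\tv2)\to\sigma^*\big)\wedge\big(\DI(\neg v_\sigma\wedge\tv2)\to\neg\sigma^*\big)\Big).\label{eq:match}
\end{gather}
It has depth two and polynomial length.

Suppose that a Kripke model as required exists. Take its worlds as columns. For each letter $p$ of $\theta$ or $\chi$, take a row with valuation $\{p\}$, whose entry is $\{1\}$ where $p$ is true and $\{0\}$ elsewhere. For each edge $(c,c')$, take a row with valuation $\{w\}\cup\{v_\sigma:\sigma\in\Sigma,\ c'\models\sigma\}$. In this row, label $0$ occurs in every column, label $1$ exactly in $c$, and label $2$ exactly in $c'$, and no other label occurs. For every subformula $\sigma$, the formula $\sigma^*$ then holds in column $c$ iff $c\models\sigma$. Both \eqref{eq:target} and \eqref{eq:match} hold by construction, so the table satisfies $\phi$.

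Conversely, let a table satisfy $\phi$. Take its columns as worlds, and make $p$ true where $p^*$ holds. Put an edge from $c$ to $c'$ iff some row $r$ has $w\in\pi(r)$, $1\in L(r,c)$ and $2\in L(r,c')$. We show by induction that $c\models\sigma$ iff $\sigma^*$ holds in $c$. Only the case of $\Diamond\sigma$ needs an argument.

If $(\Diamond\sigma)^*$ holds in $c$, some row $r$ has $w,v_\sigma\in\pi(r)$ and $1\in L(r,c)$. By~\eqref{eq:target}, $2\in L(r,c')$ for some $c'$. This column is a successor of $c$, and it satisfies $\sigma^*$ by~\eqref{eq:match}. So $c\models\Diamond\sigma$. Conversely, let a row $r$ give an edge from $c$ to a world $c'\models\sigma$. Then $\sigma^*$ holds in $c'$, so \eqref{eq:match} forces $v_\sigma\in\pi(r)$. Hence $(\Diamond\sigma)^*$ holds in $c$.

It follows that $\theta$ is true at every world and $\chi$ at some world.\qed
\end{proof}

At depth three, a word stored in a row can be compared with a word stored in a column. This lets us adapt the tiling argument for two-variable first-order logic with unary predicates \cite{Furer,EVW}.

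\begin{theorem}\label{thm:nexp}
For $m\geq2$, $\sat(m,\omega,3)$ is NEXPTIME-hard. Moreover, the reduction maps positive instances to formulas satisfied by Boolean tables.
\end{theorem}
\begin{proof}
The following problem is NEXPTIME-complete \cite{vEB,GKWZ}. The input consists of a finite set $D$ of tiles, relations $D_h,D_v\subseteq D\times D$, a tile $\delta_0\in D$, and a number $\ell\geq1$ in unary. The question is whether the grid $\{0,\ldots,2^\ell-1\}^2$ can be tiled with $\delta_0$ at $(0,0)$, so that each tile is $D_h$-related to its right neighbour and $D_v$-related to its upper neighbour, where these exist.

Encode a tile $\delta$ placed at $(i,j)$ by a word of $N=2\ell+|D|$ bits. The first $2\ell$ bits give its \emph{position} $2^\ell i+j$, and the others form the indicator vector of $\delta$. Equality and successor of binary numbers have propositional formulas of polynomial length. Hence so do the following conditions on words $\xi,\zeta$:
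\begin{itemize}
\item[-] $\mathrm{Eq}(\xi,\zeta)$: the words are equal;
\item[-] $\mathrm{Next}(\xi,\zeta)$: the position of $\xi$ is that of $\zeta$ plus one, modulo $4^\ell$;
\item[-] $\mathrm{Ok}(\xi,\zeta)$: both words encode placed tiles; the tile of $\xi$ is $\delta_0$ if its position is $0$; and the tile of $\xi$ is $D_h$-related (resp.\ $D_v$-related) to that of $\zeta$ if $\zeta$ is placed immediately to its right (resp.\ above it).
\end{itemize}
Take distinct features $w,a_1,\ldots,a_N,b_1,\ldots,b_N$, and put $Q_i=\DI(a_i\wedge\tv1)$. The tuple $\bar b=(b_1,\ldots,b_N)$ assigns a word to each row, and $\bar Q=(Q_1,\ldots,Q_N)$ assigns a word to each column. Let $\phi$ be the following formula of depth three:
\begin{align*}
w&\wedge\BI\BF\big(w\to\mathrm{Ok}(\bar b,\bar Q)\big)\wedge\BI\big(w\to\DF\mathrm{Eq}(\bar b,\bar Q)\big)\\
&\wedge\BF\DI\big(w\wedge\mathrm{Next}(\bar b,\bar Q)\big).
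\end{align*}

Given a tiling, let $U$ be the set of words that encode its placed tiles. Take $U$ as the set of columns. For each $\xi\in U$, take a row with valuation $\{w\}\cup\{b_i:\xi_i=1\}$ and all entries $\{0\}$. For $1\leq i\leq N$, take a row with valuation $\{a_i\}$ and entry $\{\zeta_i\}$ in column $\zeta$. Then $\bar Q$ assigns the word $\zeta$ to column $\zeta$, and this Boolean table satisfies $\phi$.

Conversely, let a table satisfy $\phi$. Let $U$ be the set of words of the rows satisfying $w$, and $U'$ the set of words of the columns. The first and third conjuncts give $\emptyset\neq U\subseteq U'$. By the fourth, the positions occurring in $U$ are closed under successor modulo $4^\ell$, so all positions occur. By the second, $\mathrm{Ok}$ holds on $U\times U$. Choosing one word of $U$ for each position therefore gives a tiling.\qed
\end{proof}

\subsection{Complexity Results}

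Our main theorem now follows.

\begin{theorem}\label{thm:main}
Let $\atm_0$ be countably infinite. Fix an integer $m\geq1$ and $k,d\in\mathbb{N}\cup\{\omega\}$.
\begin{itemize}
\item[(a)] Let $k$ be finite. If $d=\omega$, $m\geq2$ and $(m,k)\neq(2,0)$, then $\sat(m,k,d)$ is NEXPTIME-complete. Otherwise it is in P.
\item[(b)] $\sat(m,\omega,d)$ is NEXPTIME-complete if $m\geq2$ and $d\geq3$, EXPTIME-complete if $m\geq3$ and $d=2$, and NP-complete otherwise.
\end{itemize}
\end{theorem}
\begin{proof}
All these problems are in NEXPTIME by Proposition~\ref{prop:easy}(a), and hardness is preserved when $k$ or $d$ increases.

(a) Composing the reduction of Theorem~\ref{thm:nexp} with Lemma~\ref{lem:elim} shows that $\sat(m,1,\omega)$ is NEXPTIME-hard for $m\geq2$, and that $\sat(m,0,\omega)$ is NEXPTIME-hard for $m\geq3$. The remaining cases are in P by Proposition~\ref{prop:easy}(c) and Theorem~\ref{thm:poly}.

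(b) The first case follows from Theorem~\ref{thm:nexp}, and the second from Theorems~\ref{thm:exp} and~\ref{thm:exphard}. In the remaining cases $m=1$, or $d\leq1$, or $m=d=2$. They are covered by Proposition~\ref{prop:easy}(b) and Theorem~\ref{thm:np}.\qed
\end{proof}

By the nondeterministic time hierarchy theorem, $\mathrm{NP}\neq\mathrm{NEXPTIME}$. So for $m\geq2$ the full problem is unconditionally outside NP. This does not conflict with \cite{BH}, since the formulas valid in MCMs are not closed under substitution: $p\to\BF p$ is valid, whereas $\tv1\to\BF\tv1$ is not.

The fragments without features also settle the finite-variable fragments of the underlying product logic.

\begin{corollary}\label{cor:s5}
Satisfiability in $\mathrm{S5}^2$ is in P for formulas in one variable. For each fixed $j\geq2$, it is NEXPTIME-complete for formulas in $j$ variables.
\end{corollary}
\begin{proof}
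The logic $\mathrm{S5}^2$ is determined by the products of two universal frames \cite{Segerberg,GKWZ}. A model for $j$ variables on such a product is a simple table without features, whose $2^j$ labels are the truth assignments. Each variable is a disjunction of atoms $\tv{x}$, and each $\tv{x}$ is a conjunction of literals. By Proposition~\ref{prop:equiv}, the problem is therefore polynomially equivalent to $\sat(2^j,0,\omega)$. Apply Theorem~\ref{thm:main}(a).\qed
\end{proof}

\section{Application}\label{sec:app}

Let $\lambda$ be a conjunction of feature literals, and let $\atm(\lambda)$ be its set of features. For finite $X\subseteq\atm_0$, the formula $\langle X\rangle\psi$ says that $\psi$ holds, for the current classifier, at some instance agreeing with the current one on $X$. Liu and Lorini \cite{LL22} define prime implicants, abductive explanations and their subjective versions by
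\begin{align*}
\mathtt{PImp}(\lambda,x)&=\BI\Big(\lambda\to\big(\tv{x}\wedge\bigwedge_{p\in\atm(\lambda)}\langle\atm(\lambda)\setminus\{p\}\rangle\neg\tv{x}\big)\Big),\\
\mathtt{AXp}(\lambda,x)&=\lambda\wedge\mathtt{PImp}(\lambda,x),\\
\mathtt{SubPImp}(\lambda,x)&=\BF\mathtt{PImp}(\lambda,x),\\
\mathtt{SubAXp}(\lambda,x)&=\BF\mathtt{AXp}(\lambda,x).
\end{align*}
In $\mathcal{L}$, the operator $\langle X\rangle$ is an abbreviation of exponential length. For these four notions the expansion can be avoided.

An \emph{explanation statement} is a Boolean combination of these four expressions, written without expansion, and of arbitrary formulas of depth at most two. The latter can describe both what an agent knows and what she does not know. For example, $\BF\BI(\lambda\to\tv0)$ says that she knows that all instances with property $\lambda$ are rejected. The formula $\BI(\lambda\to(\DF\tv0\wedge\DF\tv1))$ says that she is unsure of the decision on each of them.

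\begin{corollary}
Satisfiability of explanation statements is NP-complete for $m=2$ and EXPTIME-complete for each fixed $m\geq3$. For $m=2$, every satisfiable statement has an MCM with polynomially many instances and classifiers.
\end{corollary}
\begin{proof}
Let $\lambda_p$ be $\lambda$ without its literals on $p$, an empty conjunction being $\top$. If $s$ satisfies $\lambda$, then $s'$ agrees with $s$ on $\atm(\lambda)\setminus\{p\}$ iff $s'$ satisfies $\lambda_p$. Hence $\mathtt{PImp}(\lambda,x)$ is equivalent to
\[
\BI(\lambda\to\tv{x})\wedge\Big(\DI\lambda\to\bigwedge_{p\in\atm(\lambda)}\DI(\lambda_p\wedge\neg\tv{x})\Big).
\]
This formula has depth one and quadratic length. So every explanation statement translates in polynomial time into an equivalent formula of depth at most two. Conversely, every such formula is an explanation statement. Apply Theorems~\ref{thm:np} and~\ref{thm:main}.\qed
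\end{proof}

\section{Dynamic Extension}\label{sec:dyn}

The language $\mathcal{L}^{\mathit{dyn}}$ of \cite{LL22} adds formulas $[\chi]\psi$, which describe the effect of learning that the classifier satisfies $\chi$ on all instances. Let $\Gamma^\chi$ have the instances of $\Gamma$ and those classifiers that satisfy $\BI\chi$ in $\Gamma$. Then
\[
(\Gamma,s,f)\models[\chi]\psi\iff(\Gamma,s,f)\models\BI\chi\text{ implies }(\Gamma^\chi,s,f)\models\psi.
\]
Satisfiability was shown to be decidable in \cite{LL22} by means of reduction axioms. We obtain its complexity by translating each subformula once, relative to the updates that precede it. Lutz \cite{Lutz} used this idea for public announcement logic.

\begin{theorem}\label{thm:dyn}
Let $\atm_0$ be countably infinite, and fix $m\geq1$ and $k\in\mathbb{N}\cup\{\omega\}$. Satisfiability of $\mathcal{L}^{\mathit{dyn}}$-formulas, written as strings and containing only features $p_i$ with $i\leq k$, has the complexity stated for $\sat(m,k,\omega)$ in Theorem~\ref{thm:main}. In particular, it is NEXPTIME-complete for the full dynamic language when $m\geq2$.
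\end{theorem}
\begin{proof}
The lower bounds are inherited from $\mathcal{L}$. For the upper bounds, let $\kappa\in\mathcal{L}$ be a formula whose truth in an MCM depends only on the classifier. Let $\tr_\kappa$ fix the atoms, commute with $\neg$, $\wedge$ and $\BI$, and satisfy
\begin{align*}
\tr_\kappa(\BF\psi)&=\BF(\kappa\to\tr_\kappa(\psi)),\\
\tr_\kappa([\chi]\psi)&=\kappa'\to\tr_{\kappa'}(\psi),\quad\text{where }\kappa'=\kappa\wedge\BI\tr_\kappa(\chi).
\end{align*}
The formula $\kappa'$ again depends only on the classifier. Write $\Gamma|\kappa$ for the restriction of $\Gamma$ to the classifiers that satisfy $\kappa$ in $\Gamma$. We claim that, for every such classifier $f$ and every instance $s$,
\[
(\Gamma|\kappa,s,f)\models\psi\iff(\Gamma,s,f)\models\tr_\kappa(\psi).
\]
The proof is by induction on $\psi$, for all $\kappa$ at once. The atomic, Boolean and $\BI$ cases are immediate. For $\BF$, the guard selects exactly the classifiers of $\Gamma|\kappa$. For $[\chi]\psi$, the hypothesis for $\chi$ gives $(\Gamma|\kappa)^\chi=\Gamma|\kappa'$. If $f$ does not satisfy $\kappa'$, both sides are true. Otherwise the hypothesis for $\psi$ and $\kappa'$ applies.

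Thus $\phi$ is equivalent to $\tr_\top(\phi)\in\mathcal{L}$, which has no new features. Each occurrence of a subformula of $\phi$ is translated once. If the guards are shared, each occurrence contributes a bounded number of nodes. So $\tr_\top(\phi)$ can be built in polynomial time as a directed acyclic graph with linearly many nodes. The upper bounds of Section~\ref{sec:compl} were proved in terms of the number of distinct subformulas, and therefore apply to it.\qed
\end{proof}

\section{Conclusion}

Over a countably infinite supply of features, we have classified satisfiability in the logic of black box classifiers for every fixed number of labels and all bounds on the features mentioned and on modal depth. With two or more labels, the NEXPTIME bound of Liu and Lorini is optimal, and it extends to their dynamic language. Binary decisions admit better algorithms in two fragments: formulas without features are decidable in polynomial time, and satisfiable formulas of depth two have models of polynomial size.

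Two questions remain. We do not know whether the quadratic number of classifiers in Theorem~\ref{thm:np} is necessary. We have also not treated the multi-agent extension proposed in \cite{LL22}, in which each agent has her own indistinguishability relation on classifiers.

\begin{thebibliography}{99}

\bibitem{BH}
Bezhanishvili, N., Hodkinson, I.: All normal extensions of S5-squared are finitely axiomatizable. Studia Logica \textbf{78}(3), 443--457 (2004)

\bibitem{CH}
Chv\'atal, V., Hammer, P.L.: Aggregation of inequalities in integer programming. Annals of Discrete Mathematics \textbf{1}, 145--162 (1977)

\bibitem{vEB}
van Emde Boas, P.: The convenience of tilings. In: Complexity, Logic, and Recursion Theory, pp. 331--363. Marcel Dekker (1997)

\bibitem{EVW}
Etessami, K., Vardi, M.Y., Wilke, T.: First-order logic with two variables and unary temporal logic. Information and Computation \textbf{179}(2), 279--295 (2002)

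\bibitem{Furer}
F\"urer, M.: The computational complexity of the unconstrained limited domino problem (with implications for logical decision problems). In: Logic and Machines. LNCS, vol. 171, pp. 312--319. Springer (1984)

\bibitem{GKWZ}
Gabbay, D.M., Kurucz, A., Wolter, F., Zakharyaschev, M.: Many-Dimensional Modal Logics: Theory and Applications. Elsevier (2003)

\bibitem{Halpern}
Halpern, J.Y.: The effect of bounding the number of primitive propositions and the depth of nesting on the complexity of modal logic. Artificial Intelligence \textbf{75}(2), 361--372 (1995)

\bibitem{Hemaspaandra}
Hemaspaandra, E.: The price of universality. Notre Dame Journal of Formal Logic \textbf{37}(2), 174--203 (1996)

\bibitem{HMT}
Henkin, L., Monk, J.D., Tarski, A.: Cylindric Algebras, Part I. North-Holland (1971)

\bibitem{Ignatiev}
Ignatiev, A., Narodytska, N., Marques-Silva, J.: Abduction-based explanations for machine learning models. In: AAAI 2019, pp. 1511--1519 (2019)

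\bibitem{KN}
Kushilevitz, E., Nisan, N.: Communication Complexity. Cambridge University Press (1997)

\bibitem{Ladner}
Ladner, R.E.: The computational complexity of provability in systems of modal propositional logic. SIAM Journal on Computing \textbf{6}(3), 467--480 (1977)

\bibitem{LL22}
Liu, X., Lorini, E.: A logic of ``black box'' classifier systems. arXiv:2210.07161 (2022)

\bibitem{LL23}
Liu, X., Lorini, E.: A unified logical framework for explanations in classifier systems. Journal of Logic and Computation \textbf{33}(2) (2023). arXiv:2105.14452

\bibitem{Lutz}
Lutz, C.: Complexity and succinctness of public announcement logic. In: AAMAS 2006, pp. 137--143 (2006)

\bibitem{Marx}
Marx, M.: Complexity of products of modal logics. Journal of Logic and Computation \textbf{9}(2), 197--214 (1999)

\bibitem{Pratt}
Pratt, V.R.: Models of program logics. In: FOCS 1979, pp. 115--122 (1979)

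\bibitem{RS21}
Rybakov, M., Shkatov, D.: Complexity of finite-variable fragments of products with K. Journal of Logic and Computation \textbf{31}(2), 426--443 (2021)

\bibitem{RS22}
Rybakov, M., Shkatov, D.: Complexity of finite-variable fragments of products with non-transitive modal logics. Journal of Logic and Computation \textbf{32}(5) (2022)

\bibitem{Segerberg}
Segerberg, K.: Two-dimensional modal logic. Journal of Philosophical Logic \textbf{2}(1), 77--96 (1973)

\bibitem{Shih}
Shih, A., Choi, A., Darwiche, A.: A symbolic approach to explaining Bayesian network classifiers. In: IJCAI 2018, pp. 5103--5111 (2018)

\end{thebibliography}

\end{document}
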